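# Multi-Way Search with Long Menus: The Speedup over Halving Is W[1]-Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-way search, a user finds one of $n$ items by repeatedly clicking a matching category in a menu of $k$. Halving the candidates takes $\log n$ clicks, while good menus may need only about $\log n/\log(k+1)$ questions. We show that this speedup is hard to find. Fix $j\ge2$, let $\log^{(j)}$ be the $j$-fold iterated logarithm, and assume $\mathsf{FPT}\ne\mathsf{W}[1]$. Then no polynomial-time algorithm distinguishes catalogs that can be searched in $3\log n/\log(k+1)+\log^{(j)}n$ questions, for every $k$, from catalogs where most targets need $\Omega(\log n)$ questions with menus of any length.

Two results follow under the same assumption. First, if categories can be negated and $k+1\le n^{1/\log^{(j)}n}$, then a deterministic polynomial-time questioner with longer menus can approximate the optimal $k$-way search within $\Theta(\log(k+1))$ and no better. Second, the self-directed mistake bound of an explicit class of $n$ concepts, which never exceeds $\log n$, cannot be approximated in polynomial time within $\log n/\log^{(j)}n$. Under the Exponential Time Hypothesis, we also prove a nearly tight trade-off between time and approximation for this mistake bound.

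## 1 Introduction

People often browse a large catalog through menus. The system lists a few categories, the user clicks one that fits the desired item, and a new menu appears. Bhamidipati, Kveton, and Muthukrishnan (2013) formalized this process as multi-way search. Their algorithm `DoubleGreedy` asks $O(\mathsf{OPT}_k\log n)$ questions, where $\mathsf{OPT}_k$ is the worst-case optimum for menus of $k$ categories. In their experiments, the search became much shorter as $k$ grew.

Their guarantee does not explain this speedup. In the best case, $\mathsf{OPT}_k$ is about $\log n/\log(k+1)$, and the factor $\log n$ erases the entire gain over halving. For $k=1$, that factor is necessary unless $\mathsf P=\mathsf{NP}$ (Laber and Nogueira 2004). However, this lower bound comes from set cover, and a loss in covering can be absorbed by somewhat longer menus. So the main question remains. If a catalog can be searched much faster than by halving, can an efficient algorithm do so too, at least with longer menus?

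We make three contributions. First, we answer this question negatively, assuming $\mathsf{FPT}\ne\mathsf W[1]$. It is hard to tell a catalog with a nearly ideal speedup for every $k$ from one where no menu improves on $\log n$ by more than a constant factor (Theorem 1). The first kind is fast for every target and every user. The second is slow for most targets, even if the user always clicks the first match.

Second, we determine what longer menus do achieve when categories can be negated. With menus of length $k\lceil\ln n\rceil$, a greedy algorithm asks at most $\mathsf{OPT}_k+\log n+1$ questions, which is a ratio of $O(\log(k+1))$. Unless $\mathsf{FPT}=\mathsf W[1]$, this ratio is optimal for deterministic polynomial-time questioners whenever $k+1\le n^{1/\log^{(j)}n}$ for a fixed $j$ (Theorem 2).

Third, we apply our construction to self-directed learning. Ben-David and Eiron (1998) asked whether its mistake bound can be computed in polynomial time. We show that, unless $\mathsf{FPT}=\mathsf W[1]$, even the trivial ratio $\log n$ cannot be improved by any fixed iterated logarithm. Under the Exponential Time Hypothesis (ETH), we also determine the time needed for ratios $o(\log n/\log\log n)$, up to a factor $O(\log\log n)$ in the exponent (Theorem 3).

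## 2 Search with long menus

Logarithms are binary. We write $\log^{(1)}n=\log n$ and $\log^{(j+1)}n=\max\{1,\log\log^{(j)}n\}$. The least $j$ with $\log^{(j)}n=1$ is $\log^*n$.

### 2.1 Multi-way search problem

A *catalog* has a set $\mathcal H$ of $n\ge2$ items and a list $\mathcal S$ of $m$ categories, which are subsets of $\mathcal H$. It is given as an $n\times m$ binary matrix with distinct rows. It is *negation-closed* if the complement of every category is a category.

A *question* is a menu of at most $k$ categories. The user clicks a category that contains the target, or answers *Other* if there is none. The *version space* is the set of items consistent with all answers, and the search ends when it has one item. We let $\mathsf{OPT}_k$ be the optimal number of questions, in the worst case over targets and clicks. A question has at most $k+1$ answers, so

$$\mathsf{OPT}_k\ge\frac{\log n}{\log(k+1)}.\tag{1}$$

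Our upper bounds hold for arbitrary clicks. Our lower bounds hold even for the *first-match user*, who always clicks the first applicable category and is known to do so.

### 2.2 Self-directed learning

A *learner* goes through all categories in an adaptively chosen order. It predicts whether each one contains the target and then sees the truth. The *self-directed mistake bound* $\mathsf{SD}$ is the least worst-case number of mistakes of a deterministic learner (Goldman and Sloan 1994). Here the items play the role of concepts and the categories form the domain. Predicting with the majority of the version space gives $\mathsf{SD}\le\log n$ (Littlestone 1988).

Any deterministic questioner, with menus of any length, yields a learner. The learner scans each menu, predicts "no" on every category that it has not seen, and stops at the first category that contains the target. This simulates the first-match user with at most one mistake per question. Once the target is known, the learner makes no more mistakes. In particular,

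$$\mathsf{SD}\le\mathsf{OPT}_k\quad\text{for all }k.\tag{2}$$

Let $\gamma=1/2400$. We call a catalog

- *$g$-fast* if $\mathsf{OPT}_k\le 3\log n/\log(k+1)+g$ for every $k\ge1$;
- *slow* if every learner makes at least $\gamma\log n$ mistakes on at least two thirds of the items.

In a slow catalog, a uniformly random target needs $\gamma\log n$ questions with probability at least $2/3$, for any menu length. By averaging, this also holds for randomized questioners. It holds for a user who clicks a uniformly random applicable category as well, because the learner can shuffle each menu before scanning it.

## 3 Algorithm

We begin with the guarantee that our lower bound will match. A category is *light* in a version space $U$ if it contains at most half of $U$. Algorithm 1 is `DoubleGreedy` with its size threshold fixed at $|U|/2$.

**Algorithm 1** `LightGreedy`.

> **Inputs:** negation-closed catalog $(\mathcal H,\mathcal S)$, menu length $K$
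>
> $U\leftarrow\mathcal H$
> **while** $|U|>1$
> &emsp;pick up to $K$ light categories, each covering the most uncovered items of $U$
> &emsp;show them and restrict $U$ according to the answer
>
> **Output:** the item in $U$

**Proposition 1.** *On a negation-closed catalog, for every $k$, `LightGreedy` asks at most $\frac kK\mathsf{OPT}_k\ln n+\log n+1$ questions.*

**Proof:** Fix $U$ with $|U|\ge2$. We answer the questions of an optimal $k$-way strategy as follows. If the menu has a category that is not light in $U$, we click it. Otherwise we answer *Other*. The complement of a non-light category is light, so the items removed by each answer are covered by at most $k$ light categories. After at most $\mathsf{OPT}_k$ answers, at most one item of $U$ is consistent with them. Hence $k\,\mathsf{OPT}_k$ light categories cover all of $U$ except possibly one item.

It follows that whenever $w$ items are uncovered, some light category covers at least $(w-1)/(k\,\mathsf{OPT}_k)$ of them. So each answer *Other* in Algorithm 1 multiplies $|U|-1$ by at most $\exp[-K/(k\,\mathsf{OPT}_k)]$. There are at most $1+\frac kK\mathsf{OPT}_k\ln n$ such answers. Every click at least halves $U$, so there are at most $\log n$ clicks. ■

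## 4 Analysis

We use two standard assumptions. The first, $\mathsf{FPT}\ne\mathsf W[1]$, says that $p$-Clique on $N$ vertices cannot be decided in time $F(p)N^{O(1)}$ for any computable $F$ (Downey and Fellows 1995). The second, ETH, says that for some $\delta_0>0$, 3-SAT with $M$ clauses cannot be decided in time $O(2^{\delta_0M})$ (Impagliazzo, Paturi, and Zane 2001).

Theorem 1 is our main result, and the other two theorems come from the same construction.

**Theorem 1.** *Consider negation-closed catalogs with $m\le n$. In each of the following cases, no polynomial-time algorithm distinguishes $g$-fast from slow catalogs for all sufficiently large $n$:*

*(a) $g=\log^{(j)}n$ for any fixed $j\ge2$, assuming $\mathsf{FPT}\ne\mathsf W[1]$;*

*(b) $g=(\log^*n)^{3\log^*n}$, assuming ETH.*

**Theorem 2.** *On negation-closed catalogs, `LightGreedy` with $K=k\lceil\ln n\rceil$ asks at most*

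$$\mathsf{OPT}_k+\log n+1\le(2+\log(k+1))\,\mathsf{OPT}_k$$

*questions. Conversely, let $k=k(n)$ be computable in time $n^{O(1)}$, with $2\le k+1\le n^{1/\log^{(j)}n}$ for a fixed $j\ge2$. Unless $\mathsf{FPT}=\mathsf W[1]$, no deterministic polynomial-time questioner, with menus of any length, always asks at most $\frac\gamma5\log(k+1)\,\mathsf{OPT}_k$ questions on these catalogs.*

**Theorem 3.** *Consider catalogs with $m\le n$.*

*(a) Unless $\mathsf{FPT}=\mathsf W[1]$, $\mathsf{SD}$ cannot be approximated in polynomial time within $\log n/\log^{(j)}n$, for any fixed $j\ge2$. Under ETH, the same holds for the factor $\log n/(\log^*n)^{4\log^*n}$.*

*(b) Let $\alpha(n)\ge1$ be nondecreasing, computable in time $n^{O(1)}$, and $o(\log n/\log\log n)$. Then $\mathsf{SD}$ can be $\alpha$-approximated in time $n^{O(\log n/\alpha)}$. Under ETH, there is a constant $\delta>0$ such that this is impossible in time $n^{\delta\log n/(\alpha\log\log n)}$.*

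The proof rests on a gadget that we call a *vault*. A vault guards a long string and offers many menus. One group of menus, indexed by a secret combination, reads the string in a few clicks. All the others consist of noise. A solution to a hard instance reveals the combination through a few short strings. If there is no solution, finding the combination costs about as many mistakes as the guarded string has bits, or more.

With a single vault, the short strings have $O(\log\log n)$ bits, and reading them dominates the cost of the fast search. So we put each of them in a smaller vault and recurse. The main point of the analysis is that the constant $\gamma$ does not deteriorate with the depth of this recursion.

We proceed in four steps. We define the hard problem, build the catalog, show that a solution makes it fast, and show that otherwise it is slow.

### 4.1 Vector sums

An instance of *Vector Sum* consists of lists $V_1,\dots,V_r$ of vectors in $\mathbb F_2^h$. We call the entries of the lists *keys*. A *solution* picks one key from each list so that their sum is zero. We let $s\ge2$ be an upper bound on $r$, $h$, and the number of keys. The following reductions are standard.

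**Proposition 2.** *The problem $p$-Clique on $N$ vertices reduces to Vector Sum with $r=\binom p2$ and $s=N^{O(1)}$. For any $1\le r\le M$, 3-SAT with $M$ clauses reduces to Vector Sum with $r$ lists and $\log s=O(M/r+\log M)$. Both reductions take time $s^{O(1)}$.*

**Proof:** Suppose that each list consists of assignments to some set of Boolean variables. For every variable, and every two consecutive lists among those that mention it, we create a coordinate. Entries of these two lists write their value of the variable there, and all other entries write $0$. Then a choice of entries sums to zero exactly when the assignments agree.

For Clique, the variables encode the names of $p$ vertices. Each pair of positions gets the list of all ordered adjacent pairs of vertices. For 3-SAT, we split the clauses evenly into $r$ groups and list the satisfying assignments to the variables of each group. ■

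For a key $v\in V_t$, let $\hat v=(v,e_t)\in\mathbb F_2^{h+r}$, where $e_t$ is the $t$-th unit vector. Let $\tau=(0,e_1+\dots+e_r)$. A solution satisfies $\sum_t\hat v_t=\tau$. Conversely:

> (∗) If there is no solution, and we take at most one key from each list, then their vectors $\hat v$ together with $\tau$ are linearly independent.

Indeed, the last $r$ coordinates force any dependency to use $\tau$ and one key from every list. The first $h$ coordinates then give a solution.

### 4.2 The catalog

Fix an instance, a depth $d\ge1$, and an integer $L$ such that

$$L\ge C\left(d\log s+(2r)^d\log L\right),\tag{3}$$

where $C$ is a sufficiently large absolute constant. The items are the strings $z\in\{0,1\}^{600L}$, so $n=2^{600L}$. Define the lengths

$$b_d=600L,\qquad b_{i-1}=\lceil2\log b_i\rceil+4.$$

They satisfy

$$12\le b_0\le\dots\le b_d,\qquad 2^{b_{i-1}}\ge16b_i^2,\qquad b_0\le22\log^{(d+1)}n.\tag{4}$$

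For the last bound, note that $2\log(2x+20)+5\le2\log x+20$ for $x\ge1$. By induction, $b_{d-i}\le2\log^{(i+1)}n+20$.

A *vault of level $i$* guards a string $X$ of $b_i$ bits. It owns a block of *private bits*, and its categories are Boolean functions of $X$ and these bits. Both will be functions of the item.

**Level 0.** Fix a $b_0\times5b_0$ binary matrix $B$ in which every nonempty sum of rows has weight above $b_0$. Its rows can be chosen greedily, because a Hamming ball of radius $b_0$ has fewer than $2^{4b_0}$ points. Let $\sigma$ be a linear right inverse of $B$.

The vault has $4b_0$ private bits, which linearly encode a *pad* $p\in\ker B$. Its categories are the $5b_0$ *code bits* of

$$u=\sigma(X)+p.$$

Together they determine $X=Bu$. On the other hand, any $b_0$ coordinates of a uniform pad are uniform. A dependency among them would be a nonzero vector of weight at most $b_0$ in the row space of $B$.

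**Level $i\ge1$.** Write $b=b_{i-1}$. The private bits encode:

- a *combination* $c\in\mathbb F_2^b$;
- a *fingerprint* $y_v\in\mathbb F_2^b$ for each key $v$;
- for each $f=(f_1,\dots,f_r)\in(\mathbb F_2^b)^r$, a linear map $\rho_f:\mathbb F_2^{h+r}\to\mathbb F_2^b$ with $\rho_f(\tau)=c$, stored by its values on the other vectors of a fixed basis that contains $\tau$;
- noise strings $\eta_{f,v}\in\mathbb F_2^b$ and noise bits $\nu_{a,I,w}$.

For each $a\in\mathbb F_2^b$, each interval $I$ of between $1$ and $L$ positions of $X$, and each $w\in\mathbb F_2^I$, the vault has the category

$$J_{a,I,w}=\begin{cases}\mathbf 1[X_I=w]&c=a,\\ \nu_{a,I,w}&c\ne a.\end{cases}\tag{5}$$

For each $f$ and each key $v\in V_t$, it also defines a *share*

$$\lambda_{f,v}=\begin{cases}\rho_f(\hat v)&y_v=f_t,\\ \eta_{f,v}&y_v\ne f_t.\end{cases}\tag{6}$$

Every fingerprint and every share is guarded by its own *child* vault of level $i-1$, with new private bits. Note that the string guarded by a child depends only on the private bits of its parent.

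**Assembly.** The *root* is a vault of level $d$ that guards the item $z$. Let $\omega\in\mathbb F_2^D$ collect the private bits of all vaults.

We have $b_{d-1}=O(\log L)$. Each vault has at most $2s\,2^{rb_{d-1}}$ children, and at most $2^L(sL\,2^{rb_{d-1}})^{O(1)}$ private bits and categories. Since $dr\le(2r)^d$, condition (3) bounds both $D$ and the total number of categories by

$$2^{L+O(d\log s+dr\log L)}\le2^{2L}.$$

It remains to make $\omega$ a function of the item. Alon et al. (1992) give, for all $\ell$ and $D$, an explicit map $G:\{0,1\}^{2\ell}\to\mathbb F_2^D$ such that

$$\left|\mathbb E_z(-1)^{\langle\xi,G(z)\rangle}\right|\le D/2^\ell\quad\text{for every }\xi\ne0.\tag{7}$$

We take $\ell=300L$ and set $\omega=G(z)$. The bias in (7) is then at most $2^{-298L}$.

The catalog consists of the categories of all vaults and their complements. It has $m\le n$ and can be built in time $2^{O(L)}$. We deal with the possibility of equal rows in Section 4.5.

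### 4.3 Fast search from a solution

**Proposition 3.** *If the instance has a solution, then the rows of the catalog are distinct and the catalog is $g$-fast for $g=500\,(2r)^d\log^{(d+1)}n$.*

**Proof:** Let $v_1,\dots,v_r$ be a solution. Fix $k$ and let $\kappa=\min\{L,\lfloor\log(k+1)\rfloor\}$. We bound the number $T_i$ of questions needed to learn the string guarded by a vault of level $i$.

At level $0$, we ask about each code bit, so $T_0\le5b_0$. At level $i\ge1$, we first learn $f=(y_{v_1},\dots,y_{v_r})$ from $r$ children. Then we learn the shares $\lambda_{f,v_t}$ from $r$ more. By (6),

$$\sum_t\lambda_{f,v_t}=\rho_f\Big(\sum_t\hat v_t\Big)=\rho_f(\tau)=c.$$

Now we split $X$ into intervals $I$ of length at most $\kappa$. For each of them, we show the menu $\{J_{c,I,w}:w\ne0\}$, which has at most $k$ categories. All items in the version space have combination $c$, so the answer reveals $X_I$. Therefore $T_i\le2rT_{i-1}+\lceil b_i/\kappa\rceil$.

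We unroll this recurrence. Since $\sum_{i=1}^{d-1}(2r)^{d-i}\le(2r)^d$, and $(2r)^db_{d-1}\le L$ by (3),

$$T_d\le5b_0(2r)^d+(2r)^d\Big(1+\frac{b_{d-1}}\kappa\Big)+1+\frac{600L}\kappa\le6b_0(2r)^d+\frac{601L}\kappa.$$

The claimed bound follows from $L/\kappa\le1+2L/\log(k+1)$ and (4). The strategy recovers $z$ from its categories, so the rows are distinct. ■

### 4.4 Slow search without a solution

**Proposition 4.** *If the instance has no solution, then every learner makes at least $L/4=\gamma\log n$ mistakes on at least two thirds of the strings $z$.*

**Proof:** A category and its complement determine each other, so we may ignore the complements. Fix a learner, and extend it arbitrarily to answer sequences that no item produces. We first analyze it for a uniformly random $\omega\in\mathbb F_2^D$, and then pass to $\omega=G(z)$.

**Step 1: a referee.** A referee answers the queries of the learner by revealing *facts*, which are bits determined by $\omega$. Every vault starts *locked* and counts its *events*. A query to a category of a vault $W$ is handled as follows.

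1. If $W$ is locked and has level $0$, the referee reveals the queried code bit. This is an event at $W$.
2. If $W$ is locked and the category is $J_{a,I,w}$, the referee reveals whether $c=a$. If $c\ne a$, it also reveals $\nu_{a,I,w}$. This is an event at $W$, and it is an *accident* if $c=a$.
3. If $W$ is open, then its guarded string and its pad or combination are already known. If the category is $J_{a,I,w}$ with $a\ne c$, the referee reveals $\nu_{a,I,w}$. Otherwise the answer is already determined.

A query is *fresh* unless it falls under the last sentence of case 3.

A locked vault $W$ of level $i$ *opens* immediately after an accident or after its $b_i$-th event. If $W$ is the root, the referee aborts instead. Otherwise $W$ guards a string $y_v$ or $\lambda_{f,v}$ of its parent $P$. To open $W$, the referee reveals, in this order, the fingerprint $y_v$, the string guarded by $W$, and the pad or combination of $W$. Strings that are already known are skipped. An opening reveals at most $6b_i$ facts. After an accident in case 2, these facts determine the answer to the query.

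If $P$ is locked, then the opening of $W$ is an event at $P$. It is an *accident* if $y_v$ is newly revealed and equals a previously revealed fingerprint of $P$. So $P$ may open in turn.

The run stops at an abort or after $L$ fresh queries have been handled. One of these must happen, because the root has more than $L$ categories and every query to them is fresh.

**Step 2: what stays hidden.** We claim that, conditioned on all earlier facts:

(i) a code bit revealed in case 1 is uniform;

(ii) a newly revealed noise bit or fingerprint is uniform;

(iii) at the start of case 2, the combination of $W$ is uniform over the values not yet excluded.

Consider a vault of level $0$ whose pad has not been revealed. At most $b_0$ of its code bits have been queried. Because of the pad, they are uniform for any values of all other private bits. This proves (i), and shows that these facts do not affect the distribution of the other blocks. Once the pad is revealed, the code bits follow from the pad and the guarded string, so they can be dropped from the conditioning.

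Each remaining fact concerns the private bits of a single vault. Hence the blocks of the vaults of positive level remain independent. No remaining fact involves an unrevealed noise bit. None involves an unrevealed fingerprint either, because $y_v$ is revealed before any share $\lambda_{f,v}$. This proves (ii).

For (iii), $W$ is locked and has had no accident, so its revealed fingerprints are distinct. A value $\rho_f(\hat v)$ with $v\in V_t$ is revealed only if $y_v=f_t$. Thus, for each $f$, such values are revealed for at most one key per list. By (∗), the revealed values of the maps $\rho_f$ have the same probability for every value of $c$. The only other facts about $c$ are exclusions. This proves (iii).

Before any event, a locked vault of level $i\ge1$ has fewer than $b_i$ excluded combinations and fewer than $b_i$ revealed fingerprints. By (4), the event is an accident with conditional probability at most

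$$\max\left\{\frac1{2^{b_{i-1}}-b_i},\ \frac{b_i}{2^{b_{i-1}}}\right\}\le\frac1{16b_i}.\tag{8}$$

Unless $c=a$ in case 2, the answer to a fresh query is a uniform bit. So every fresh query is a mistake with conditional probability at least $\frac12(1-\frac1{192})>0.49$.

**Step 3: counting the facts.** Let $E$ be the number of events at all vaults. Let $R$ be the total length of the strings guarded by the opened vaults.

A vault that opens because of its counter contributes its own number of events to $R$. By (8), accidents contribute at most $1/16$ per event in expectation. Hence

$$\mathbb E[R]\le\tfrac{17}{16}\,\mathbb E[E].$$

Every event comes from a fresh query or from an opening. There are at most $R/12$ openings, so

$$E\le L+R/12.$$

Together these give $\mathbb E[R]\le1.2L$, regardless of the depth $d$. The run reveals at most $2L+6R$ facts, which is at most $10L$ in expectation.

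Call a run *good* if it does not abort, reveals at most $100L$ facts, and contains at least $L/4$ mistakes. We bound the three ways to fail.

- Each fresh query causes at most one event at the root, and $L<b_d$. So an abort requires an accident, which has probability at most $L/(16b_d)<0.01$.
- By Markov's inequality, more than $100L$ facts are revealed with probability at most $0.1$.
- Complete an aborted run with fair coins. Then the number of mistakes stochastically dominates a binomial variable with parameters $L$ and $0.49$. By Hoeffding's inequality, it is below $L/4$ with probability at most $e^{-0.1L}<0.1$.

Thus the run is good with probability at least $3/4$.

**Step 4: passing to the items.** For a real function $\phi$ on $\mathbb F_2^D$, let $\|\phi\|$ be the sum of the absolute values of its Fourier coefficients. This norm is subadditive and submultiplicative, and the indicator of an affine subspace has norm $1$. By (7), replacing a uniform $\omega$ by $G(z)$ changes the expectation of $\phi$ by at most $2^{-298L}\|\phi\|$.

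Every fact, and the negation of every fact, has the form

$$\mathbf 1_A\,\psi+(1-\mathbf 1_A)\,\psi',$$

where $A$ is an affine subspace and $\psi,\psi'$ are $\{0,1\}$-valued affine functions of $\omega$. For a test of a combination, $A=\{c=a\}$. For a bit of a share, or a code bit of a vault that guards a share, $A=\{y_v=f_t\}$. All other facts are linear. So each of these functions has norm at most $3$.

The runs form a binary decision tree over facts. The good runs are at most $2^{100L}$ leaves, each of depth at most $100L$. Their indicator therefore has norm at most $6^{100L}<2^{259L}$. For $\omega=G(z)$ with $z$ uniform, the run is good with probability at least $3/4-2^{-39L}\ge2/3$.

Finally, the only answers that depend on $z$ other than through $\omega$ are those of the root with $a=c$. A good run asks no such query. So all its answers are the true answers of the item $z$, and the learner makes at least $L/4$ mistakes on that item. ■

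### 4.5 Proofs of the theorems

If the catalog has two equal rows, then the instance has no solution, by Proposition 3. In this case, we replace its categories by the coordinates of $z$ and their complements. The new catalog is slow, because the number of mistakes of any learner on a uniform item is binomial with parameters $\log n$ and $1/2$.

So whenever (3) holds, we obtain in time $2^{O(L)}$ a valid negation-closed catalog with $m\le n=2^{600L}$. It is $500(2r)^d\log^{(d+1)}n$-fast if the instance has a solution, and slow otherwise. It remains to choose the parameters.

**Proof of Theorem 1:** (a) We start from $p$-Clique, so $r=\binom p2$, and set $d=j$. There is a computable function $L_0(r)$ such that every $L\ge L_0(r)$ makes $n$ sufficiently large and satisfies

$$2C(2r)^d\log L\le L,\qquad 500(2r)^d\log^{(j+1)}n\le\log^{(j)}n.$$

Then $L=\max\{L_0(r),\lceil2Cd\log s\rceil\}$ satisfies (3). A polynomial-time distinguisher would decide $p$-Clique in time $2^{O(L)}=F(p)N^{O(1)}$.

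(b) We start from 3-SAT with a large number $M$ of clauses. Set $d=\log^*M$, $r=d^2$, and $L=\lceil C'M/d\rceil$. Since $d\log s=O(M/d)$ and $(2r)^d\log L=o(L)$, condition (3) holds for a large constant $C'$.

For large $M$ we have $\log n\le M\le n$. Hence $\log^{(d+1)}n=1$ and $d\le\log^*n$, and the additive term is

$$500(2d^2)^d\le d^{3d}\le(\log^*n)^{3\log^*n}.$$

A polynomial-time distinguisher would decide the formula in time $2^{O(L)}=2^{o(M)}$. ■

**Proof of Theorem 2:** The upper bound follows from Proposition 1 and (1).

For the lower bound, suppose that such a questioner exists. A $\log^{(j)}n$-fast catalog has $\mathsf{OPT}_k\le4\log n/\log(k+1)$, by the assumption on $k$. On this catalog, the questioner always asks at most $\frac45\gamma\log n$ questions. On a slow catalog, it asks the first-match user at least $\gamma\log n$ questions for some target. We can tell these cases apart in polynomial time by simulating that user for each of the $n$ targets. This contradicts Theorem 1(a). ■

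**Proof of Theorem 3:** (a) By (2) with $k=n$, a $g$-fast catalog has $\mathsf{SD}\le3+g$. A slow catalog has $\mathsf{SD}\ge\gamma\log n$. The claims follow from Theorem 1(a) with $j+1$ in place of $j$, and from Theorem 1(b).

(b) For the algorithm, we use the recursion of Ehrenfeucht and Haussler (1989). A set $U$ of at least two items has $\mathsf{SD}(U)\le t$ exactly when some category splits it into nonempty parts with $\mathsf{SD}(U')\le t-1$ and $\mathsf{SD}(U'')\le t$. Removing items cannot increase $\mathsf{SD}$. So we may remove any part $U'$ with $\mathsf{SD}(U')\le t-1$ and continue without backtracking. This decides whether $\mathsf{SD}\le t$ in time $(2nm)^tn^{O(1)}$. We compute $\mathsf{SD}$ exactly if it is at most $\log n/\alpha$, and output $\log n$ otherwise.

For the lower bound, we start from 3-SAT with a large number $M$ of clauses and set $d=1$. Define

$$q(L)=\frac{L}{\alpha(2^{600L})\log L},$$

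which tends to infinity. Let $L\ge2$ be the least integer with $Lq(L)\ge C'M$, and let $r=\lfloor\varepsilon q(L)\rfloor$. Here $\varepsilon$ is a small constant and $C'$ is a large constant chosen after it. Since $\alpha$ is nondecreasing and $L$ is minimal, $Lq(L)\le2C'M$. In particular, $L=o(M)$.

We have $r\log L\le\varepsilon L$ and $\log s=O(L/(\varepsilon C')+\log L)$, so (3) holds. If the formula is satisfiable, then

$$\mathsf{SD}\le3+1000\,r\log\log n=3+O(\varepsilon L/\alpha)<\frac L{4\alpha}.$$

Otherwise $\mathsf{SD}\ge L/4$. An $\alpha$-approximation with the stated running time would therefore decide the formula in time

$$2^{O(L)}+2^{O(\delta Lq(L))}=2^{o(M)}+2^{O(\delta M)}.$$

For small $\delta$, this contradicts ETH. ■

## 5 Related work

Our search model is due to Bhamidipati, Kveton, and Muthukrishnan (2013), and Proposition 1 is a short variation on their analysis. For $k=1$, the problem is generalized binary search. Its worst-case approximation ratio is $O(\log n)$ (Dasgupta, Lee, and Long 2003), with a matching hardness result (Laber and Nogueira 2004). For $k=1$ and a uniformly random target, greedy achieves the ratio $O(\log n/\log\log n)$ (Li, Liang, and Mussmann 2020). Our slow catalogs are slow for most targets, so this improvement does not extend to all menu lengths unless $\mathsf{FPT}=\mathsf W[1]$. Lu et al. (2023) study $k$-way search with reachability queries in directed acyclic graphs. They give optimal bounds in terms of the size and degree of the graph, whereas we compare with the optimum of each instance.

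The question of Ben-David and Eiron (1998) was restated by Manurangsi and Rubinstein (2017) and Manurangsi (2023b). It concerns a fixed domain, as does our $\mathsf{SD}$. The self-directed dimension of Devulapalli and Hanneke (2024) additionally maximizes over subdomains. The closest hardness result that we know is by Manurangsi (2023a), who rules out $o(\log n)$-approximations of the VC and Littlestone dimensions under Gap-ETH. Those are different quantities, and Gap-ETH is stronger than both of our assumptions. Koch, Strassle, and Tan (2024) derive the hardness of learning small decision trees from a sparse vector-sum problem. Their reduction starts from an instance that already has a gap. Ours creates the gap, and it has to withstand arbitrarily many correct predictions, which cost the learner nothing.

The vault combines several known ideas. Storing useful information at an address that is hard to compute follows the cheat sheets of Aaronson, Ben-David, and Kothari (2016). The maps $\rho_f$ are a linear conditional disclosure of secrets (Gertner et al. 2000). Hashing was used to protect such schemes against repeated use by Applebaum et al. (2020), and fingerprints were used to create parameterized gaps by Karthik, Laekhanukit, and Manurangsi (2019). Level $0$ is the coset coding of Ozarow and Wyner (1984). The recursion is in the spirit of proof composition (Arora and Safra 1998). Step 4 uses the standard fact that small-bias spaces fool functions of small spectral norm (Kushilevitz and Mansour 1993).

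## 6 Conclusions

We studied whether the speedup offered by long menus can be found efficiently. Unless $\mathsf{FPT}=\mathsf W[1]$, it cannot be found on general catalogs. When categories can be negated, logarithmically longer menus turn the multiplicative $\log n$ loss of greedy search into an additive one. Under the same assumption, no menu length lets a deterministic polynomial-time questioner reduce this additive loss to $o(\log n)$ for all $k$. So a guarantee for the speedups observed on real catalogs has to use more than the existence of a fast strategy.

One gap remains. Under ETH, the best polynomial-time ratio for $\mathsf{SD}$ lies between $\log n/(\log^*n)^{4\log^*n}$ and $\log n$. We do not rule out every ratio $o(\log n)$. Each level of our construction shortens the guarded strings only logarithmically, so about $\log^*n$ levels are needed to reach constant length. Closing the gap appears to require a different construction or a new algorithm.
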